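# One-Neuron Discriminators Control the Wasserstein Distance for Deep ReLU Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative adversarial network is trained to fool a small class of discriminators, while its purpose is to approximate a distribution in a strong sense. The two goals agree if the discriminators control the Wasserstein distance between generated distributions, a property that Bai, Ma and Risteski named restricted approximability. With exponents that do not decay with the dimension, this property has been available only for special generators, such as invertible or injective networks.

We prove that for all piecewise affine generators, including ReLU networks of any depth, a single ReLU neuron has this property with the optimal exponent one. For uniform latent noise, the Wasserstein distance between two generated distributions is at most a constant times the advantage of the best neuron. The constant is independent of the weights and of the output dimension. For fixed latent dimension, it is polynomial in the number of linear regions and their facets. For Gaussian noise the bound holds up to logarithmic factors. As a consequence, a one-neuron GAN with uniform noise learns a ReLU generator at the minimax rate $n^{-1/2}$ in Wasserstein distance. Examples show that the constant must grow exponentially with the depth and the latent dimension, and that the linear bound fails for smooth generators.

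## 1 Introduction

Generative adversarial networks (GANs) adjust a generator until no discriminator in a given class can tell its output from the data (Goodfellow et al., 2014; Arjovsky et al., 2017). The size of this class poses a dilemma, made precise by Arora et al. (2017). If it contains all 1-Lipschitz functions, the objective is the Wasserstein distance $W_1$, whose empirical version suffers from the curse of dimensionality. If it is small, the objective is easy to estimate but may nearly vanish for distributions that are far apart.

Bai et al. (2019) observed that discriminators only need to separate distributions that the generator can produce, and called this requirement *restricted approximability*. They verified it for Gaussians, Gaussian mixtures, exponential families, and well-conditioned invertible or injective networks, designing a discriminator for each case. They left other generator families and tighter comparisons as open problems. Liang (2021) also obtained parametric rates by matching the discriminator to an invertible generator.

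A second line of work makes no use of the generator. Zhang et al. (2018) showed that one ReLU neuron separates any two distributions on a bounded subset of $\mathbb R^d$. Up to logarithms, they bound the distance by the neuron's advantage raised to the power $2/(d+3)$. Exponents of order $1/d$ also appear in comparisons between $W_1$ and its sliced versions (Bonnotte, 2013; Bobkov and Götze, 2024; Carlier et al., 2025), which are used as GAN objectives (Deshpande et al., 2019).

Neither line gives a satisfactory answer for an ordinary ReLU generator. Such a network folds its latent space many times and collapses parts of it. It has no inverse for a discriminator to imitate, and its output usually has no density. The general comparisons apply, but they bring back the curse of dimensionality.

This paper resolves the question for ReLU generators. We show that no tailoring is needed: on the distributions produced by any fixed architecture, the distance defined by one neuron is equivalent to $W_1$ up to a constant factor. This holds for uniform noise and arbitrary weights, and it holds up to logarithms for Gaussian noise. Every class of Lipschitz discriminators that can represent a neuron inherits the property.

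## 2 Adversarial learning with piecewise affine generators

A generator is a map $G:\mathbb R^q\to\mathbb R^d$. Given a latent distribution $\nu$, it produces the image measure $P_G=G_\#\nu$. Our main example is the ReLU network with

- input layer: $h_0=z$;
- hidden layers: $h_l=(A_lh_{l-1}+b_l)_+$ for $l=1,\dots,L$, each with at most $m$ units;
- output layer: $G(z)=A_{L+1}h_L+b_{L+1}$.

We say that $G$ has *complexity at most $M$* if $\mathbb R^q$ is a union of at most $M$ polyhedra with disjoint interiors, each an intersection of at most $M$ half-spaces, and $G$ is affine on the interior of each.

A *cell* of a family of hyperplanes is a connected component of the complement of their union. In $\mathbb R^j$, a family of $H$ hyperplanes has at most $(H+1)^j$ cells, and a polytope with $H$ facets has at most $(H+1)^j$ nonempty faces. Counting layer by layer, the network above has complexity at most $(m+1)^{qL}$.

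**Assumption 2.1.** The latent distribution $\nu$ is uniform on $[0,1]^q$ or standard Gaussian. Every generator in the class $\mathcal G$ has complexity at most $M$, where $M\ge2$. The discriminator class $\mathcal F$ consists of 1-Lipschitz functions. Up to additive constants, it contains the neurons $x\mapsto(w\cdot x-b)_+$ with $|w|=1$ and $b\in\mathbb R$.

**Remarks.** Leaky ReLU units, convolutions, max-pooling and skip connections all give generators of finite complexity. We require no injectivity or rank condition. The class $\mathcal F$ may consist of the neurons alone.

Write $d_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}|\int f\,d(P-Q)|$.

**Definition 2.2 (Restricted approximability; Bai et al., 2019).** The class $\mathcal F$ has restricted approximability for $\mathcal G$ if there are increasing functions $\gamma_L,\gamma_U$, vanishing at zero, such that
$$\gamma_L(W_1(P_G,P_{G'}))\le d_{\mathcal F}(P_G,P_{G'})\le\gamma_U(W_1(P_G,P_{G'}))\qquad\text{for all }G,G'\in\mathcal G.$$

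The strongest form of this property has both functions linear.

**Definition 2.3 (Three norms).** Let $\mu$ be a finite signed measure with total mass zero and finite first moment, and let $\hat\mu(\xi)=\int e^{i\xi\cdot x}d\mu$. Set
$$\|\mu\|_W=\sup_{\mathrm{Lip}(f)\le1}\int f\,d\mu,\qquad \|\mu\|_{\rm relu}=\sup_{|w|=1,\,b}\Big|\int(w\cdot x-b)_+d\mu\Big|,\qquad \|\mu\|_{\cos}=\sup_{\xi\ne0}\frac{|\hat\mu(\xi)|}{|\xi|}.$$

We have $W_1(P,Q)=\|P-Q\|_W$ and $\|P-Q\|_{\rm relu}\le d_{\mathcal F}(P,Q)\le W_1(P,Q)$. Testing against $\cos(\xi\cdot x+b)/|\xi|$ gives $\|\mu\|_{\cos}\le\|\mu\|_W$. For any signed measure $\sigma$ and maps $A,A'$,
$$\|A_\#\sigma-A'_\#\sigma\|_W\le\int|A-A'|\,d|\sigma|.\tag{2.1}$$

Let $X_1,\dots,X_n$ be i.i.d. from $P$, with empirical measure $P_n$. A *GAN estimator* is any $\hat G\in\mathcal G$ such that
$$d_{\mathcal F}(P_{\hat G},P_n)\le\inf_{G\in\mathcal G}d_{\mathcal F}(P_G,P_n)+\epsilon_{\rm opt}.$$

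Below, $\lambda$ is Lebesgue measure of the relevant dimension and $|\tau|=\lambda(\tau)$. The letter $c$ denotes constants depending only on $q$, and $C$ denotes absolute constants. Both may change from line to line.

## 3 Restricted approximability via a single neuron

For $\mu=P_G-P_{G'}$, we pass through the Fourier norm and prove two bounds:

- $\|\mu\|_{\cos}$ is controlled by $\|\mu\|_{\rm relu}$, because one-dimensional projections of $\mu$ change sign only a bounded number of times.
- $\|\mu\|_W$ is controlled by $\|\mu\|_{\cos}$.

The second bound is the hard one, since it must hold uniformly over degenerate configurations. For instance:

(i) many linear regions may land on the same set, where their densities almost cancel;

(ii) two image regions may be arbitrarily close, or cross at an arbitrarily small angle;

(iii) an image region may be arbitrarily thin and almost cancel a region of lower dimension.

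Two observations handle these cases. First, the $L^1$ norm of a Fourier transform is unchanged by an invertible affine change of variables. A bump function fitted to a flat region therefore stays cheap however thin the region is. Second, the net mass that such a bump detects in a cluster of regions is exactly the mass we must move to merge or flatten that cluster. This lets us remove $\mu$ one dimension at a time.

### 3.1 Polyhedral measures

A *patch* of dimension $j$ is a signed measure on a $j$-dimensional polytope in $\mathbb R^d$ whose density with respect to $j$-dimensional volume is a polynomial. Patches of dimension zero are atoms.

For $N\ge2$, a measure is *polyhedral of dimension $j$ and size $N$* if it is a sum of at most $N$ patches, each of dimension at most $j$, with at most $N$ facets and degree at most $N$. The patches may overlap.

The first two lemmas are standard and are proved in the Appendix. Lemma 3.1 is the basic fact about polyhedral splines (de Boor and Höllig, 1982). Random projections like those of Lemma 3.2 were applied to ReLU generators by Bora et al. (2017).

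**Lemma 3.1.** Let $S\subset\mathbb R^p$ be a $p$-dimensional polytope with $H$ nonempty faces, let $A:\mathbb R^p\to\mathbb R^k$ be an affine surjection with $k\ge1$, and let $g$ be a polynomial of degree at most $D$. There is a family of at most $H$ hyperplanes such that $A_\#(g1_S\lambda)$ has a density which, on each cell, is a polynomial of degree at most $D+p-k$.

In particular, take a patch of dimension at most $q$ and size $N$. Its image under an affine map of rank at most $k$ is polyhedral of dimension $k$ and size $N^c$.

**Lemma 3.2.** Let $V_1,\dots,V_N\subset\mathbb R^d$ be linear subspaces of dimension at most $k$. There is a linear map $\Pi:\mathbb R^d\to\mathbb R^k$ with $\|\Pi\|\le1$ such that $|\Pi x|\ge(2kN)^{-3}|x|$ on every $V_i$.

By the theorem of John (1948), for every bounded open convex set $\tau\subset\mathbb R^j$ there is an affine bijection $T$ such that
$$B(0,1)\subset K:=T^{-1}\bar\tau\subset B(0,j).\tag{3.1}$$

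**Lemma 3.3.** Let $D\ge1$.

(i) If $f$ is a nonzero polynomial of degree at most $D$, then $K$ contains a ball of radius $\beta=1/(8jD^2)$ on which $f\circ T$ has constant sign and modulus at least $\frac12\sup_\tau|f|$.

(ii) If $f:\mathbb R^j\to\mathbb R$ has compact support and is a polynomial of degree at most $D$ on each cell of a family of $H$ hyperplanes, then
$$\|f\|_{L^1}\le2\big(16j^2D^2(H+1)\big)^j\|\hat f\|_\infty.$$

*Proof.* (i) We use the Markov inequality of Wilhelmsen (1974): on a convex body of minimal width $\omega$, a polynomial $g$ of degree at most $D$ satisfies $\max|\nabla g|\le4D^2\omega^{-1}\max|g|$.

For $K$ we have $\omega\ge2$. Let $y^*$ maximize $|f\circ T|$ on $K$. The ball $(1-\beta)y^*+\beta B(0,1)$ lies in $K$ and within distance $2j\beta$ of $y^*$. On it, $f\circ T$ differs from $f(Ty^*)$ by at most $4j\beta D^2|f(Ty^*)|=|f(Ty^*)|/2$.

(ii) Let $\tau$ be a cell on which $f\not\equiv0$. It is bounded. Write the image under $T$ of the ball from (i) as $x_0+E$, where $E$ is a centered ellipsoid. Then $|E|\ge(\beta/j)^j|\tau|$.

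The function $\psi=|E/2|^{-1}1_{E/2}*1_{E/2}$ is nonnegative, is supported in $E$, and has integral $2^{-j}|E|$. It is positive definite with $\psi(0)=1$, so it is the Fourier transform of a probability measure. Hence
$$\|\hat f\|_\infty\ge\Big|\int f(x)\psi(x-x_0)\,dx\Big|\ge\frac12\Big(\frac{\beta}{2j}\Big)^j\int_\tau|f|.$$
Summing over the cells proves the claim. ∎

Now let $\Omega\subset\mathbb R^q$ be a cube, let $g$ be a polynomial of degree at most $D$, and let $G,G'$ have complexity at most $M$. Consider
$$\mu=G_\#(g1_\Omega\lambda)-G'_\#(g1_\Omega\lambda).\tag{3.2}$$
This measure has mass zero. It is a sum of at most $2M$ terms $\pm A_\#(g1_S\lambda)$, where $A$ is affine and $S$ is a $q$-dimensional polytope with at most $M+2q$ facets. In total these polytopes have at most $H_0=2M(M+2q+1)^q$ faces.

**Lemma 3.4.** The measure (3.2) satisfies $\|\mu\|_{\cos}\le2(H_0+1)(D+q+1)\|\mu\|_{\rm relu}$.

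*Proof.* For $|w|=1$ let $F_w(t)=\mu\{x:w\cdot x>t\}$. Fubini's theorem gives
$$\hat\mu(sw)=is\int e^{ist}F_w(t)\,dt,\qquad\int_b^\infty F_w(t)\,dt=\int(w\cdot x-b)_+\,d\mu.\tag{3.3}$$
Apply Lemma 3.1 with $k=1$ to each term of $\mu$; a term for which $w\cdot A$ is constant contributes an atom. It follows that $F_w$ is piecewise polynomial, of degree at most $D+q$ and with at most $H_0$ break points.

The line thus splits into at most $(H_0+1)(D+q+1)$ intervals on which $F_w$ does not change sign. By the second identity in (3.3), the integral of $|F_w|$ over each is at most $2\|\mu\|_{\rm relu}$. By the first, $\|\mu\|_{\cos}\le\sup_w\|F_w\|_{L^1}$. ∎

### 3.2 Lowering the dimension

In this subsection $\mu$ has mass zero and is polyhedral of dimension $j\le q$ and size $N$. We first write its $j$-dimensional patches as sheets over a common base.

Suppose $j\ge1$. Apply Lemma 3.2 to the direction spaces of these patches to obtain $\Pi:\mathbb R^d\to\mathbb R^j$. The $i$-th patch then has the form $(a_i)_\#(f_i1_{S_i}\lambda)$. Here $S_i\subset\mathbb R^j$ is a polytope and $f_i$ is a polynomial of degree at most $N$. The affine map $a_i:\mathbb R^j\to\mathbb R^d$ satisfies
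$$\Pi a_i(u)=u,\qquad\mathrm{Lip}(a_i)\le\Lambda\le N^c.$$

Take the facet hyperplanes of all the $S_i$. For each patch of dimension less than $j$, add a hyperplane containing its image under $\Pi$. This gives at most $N^2$ hyperplanes and at most $N^c$ cells.

For a cell $\tau$ contained in some $S_i$, put $I=\{i:\tau\subset S_i\}$. No lower-dimensional patch meets $\Pi^{-1}\tau$, so the restriction of $\mu$ to $\Pi^{-1}\tau$ is
$$\mu_\tau=\sum_{i\in I}(a_i)_\#(f_i1_\tau\lambda).$$
Moreover $\mu=\mu_{\rm low}+\sum_\tau\mu_\tau$, where $\mu_{\rm low}$ is the sum of the lower-dimensional patches.

Fix such a cell $\tau$. Take $T$ and $K$ as in (3.1), and let $r$ be the smallest singular value of the linear part of $T$. Then $T^{-1}$ is $(1/r)$-Lipschitz, and $\tau$ lies within distance $jr$ of a hyperplane. Define a pseudometric on $I$ by
$$\rho(i,i')=\max_{u\in\bar\tau}|a_i(u)-a_{i'}(u)|.$$
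An *$s$-cluster* is a connected component of the graph on $I$ that joins $i$ and $i'$ when $\rho(i,i')<s$. For a cluster $J$ write $f_J=\sum_{i\in J}f_i$.

If $j=0$, then $\mu=\sum_if_i\delta_{a_i}$. We keep the same notation with a single cell $\tau$, a point of unit volume, and let $r$ be any positive number exceeding all the $\rho(i,i')$.

**Lemma 3.5.** If $0<s\le r$ and $J$ is an $s$-cluster, then
$$s\int_\tau|f_J|\le N^c\|\mu\|_{\cos}.$$

*Proof.* We may assume $f_J\not\equiv0$. We write the proof for $j\ge1$. For $j=0$, omit the variable $y$ and the factor $\psi$.

*Choosing a direction and a point.* Lemma 3.3(i) gives a ball $\mathcal B\subset K$ of radius $\beta\ge N^{-c}$ on which $f_J\circ T$ has constant sign and modulus at least $\frac12\sup_\tau|f_J|$.

For each pair $i,i'\in I$, pick a vector $a_i(u)-a_{i'}(u)$, with $u\in\bar\tau$, of length $\rho(i,i')$. Apply Lemma 3.2 with $k=1$ to the spans of these vectors. We obtain $v\in\mathbb R^d$ with $|v|\le1$ such that the affine functions
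$$e_{ii'}(y)=v\cdot\big(a_i(Ty)-a_{i'}(Ty)\big)$$
satisfy $N^{-c}\rho(i,i')\le\max_K|e_{ii'}|\le\rho(i,i')$. Since $K\supset B(0,1)$, the function $e_{ii'}$ is $\rho(i,i')$-Lipschitz.

Suppose $\rho(i,i')>0$ and $t\le1/2$. The set of $y\in K$ with $|e_{ii'}(y)|\le t\max_K|e_{ii'}|$ lies in a slab of width $8jt$. Indeed, if this set is nonempty, then $|\nabla e_{ii'}|\ge\max_K|e_{ii'}|/(4j)$, because $K$ has diameter at most $2j$.

Take $t=N^{-c}$ with $c$ large. By comparing volumes, these at most $N^2$ slabs cannot cover the ball of radius $\beta/2$ concentric with $\mathcal B$. So that ball contains a point $y_0$ with
$$|e_{ii'}(y_0)|\ge\kappa\,\rho(i,i')\quad\text{for all }i,i'\in I,\qquad\text{where }N^{-c}\le\kappa\le1.$$

*Separating the cluster.* Fix $i_0\in J$, and set
$$\eta=\min\{\beta/2,\ \kappa/(8N)\},\qquad E=\{e_{ii_0}(y_0)/s:i\in J\}.$$
Let $|y-y_0|<\eta$. For $i\in J$ we have $\rho(i,i_0)\le Ns$, so
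$$|e_{ii_0}(y)-e_{ii_0}(y_0)|\le\kappa s/8.$$
For $i\in J$ and $i'\in I\setminus J$ we have $\rho(i,i')\ge s$, so
$$|e_{i'i}(y)|\ge(\kappa-\eta)\rho(i,i')\ge7\kappa s/8.$$
Now use $e_{i'i_0}=e_{i'i}+e_{ii_0}$. The number $e_{ii_0}(y)/s$ is within $\kappa/8$ of $E$ when $i\in J$. It is at distance at least $3\kappa/4$ from $E$ when $i\in I\setminus J$.

Let $\chi$ be the indicator of the $\kappa/4$-neighborhood of $E$, convolved with a standard mollifier of radius $\kappa/8$. Let $\psi\ge0$ be a rescaled standard bump, supported in $\{|y-y_0|<\eta\}$ and equal to one on $\{|y-y_0|\le\eta/2\}$. Put $\Psi(y,t)=\psi(y)\chi(t)$. Then for all $y$ and all $i\in I$,
$$\Psi\big(y,e_{ii_0}(y)/s\big)=\psi(y)\,1\{i\in J\}.\tag{3.4}$$

*Testing $\mu$.* Define the affine map $\Phi:\mathbb R^d\to\mathbb R^{j+1}$ by
$$\Phi(x)=\Big(T^{-1}\Pi x,\ \ s^{-1}v\cdot\big(x-a_{i_0}(\Pi x)\big)\Big).$$
The function $\Psi\circ\Phi$ vanishes outside $\Pi^{-1}\tau$, and $\Phi(a_i(Ty))=(y,e_{ii_0}(y)/s)$. By (3.4) and (3.1),
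$$\Big|\int\Psi\circ\Phi\,d\mu\Big|=\Big|\int_\tau\psi(T^{-1}u)f_J(u)\,du\Big|\ge\frac12\Big(\frac\eta{2j}\Big)^j|\tau|\sup_\tau|f_J|\ge N^{-c}\int_\tau|f_J|.$$

On the other hand, the derivatives of $\Psi$ up to order $j+3$ have $L^1$ norm at most $N^c$. Hence $\Psi(z)=\int e^{i\zeta\cdot z}h(\zeta)\,d\zeta$ with $|h(\zeta)|\le N^c(1+|\zeta|)^{-j-3}$, and so $\int|\zeta||h(\zeta)|\,d\zeta\le N^c$.

Since $s\le r$, the linear part $\Phi_0$ of $\Phi$ has norm at most $1/r+(1+\Lambda)/s\le N^c/s$. The bound $|\hat\mu(\xi)|\le|\xi|\,\|\mu\|_{\cos}$ holds for every $\xi$, including $\xi=0$. Therefore
$$\Big|\int\Psi\circ\Phi\,d\mu\Big|\le\int|h(\zeta)|\,|\hat\mu(\Phi_0^\top\zeta)|\,d\zeta\le\frac{N^c}s\|\mu\|_{\cos}.$$
The two estimates together prove the lemma. ∎

**Theorem 3.6 (Transport of polyhedral measures).** If $\mu$ has mass zero and is polyhedral of dimension $q$ and size $N$, then $\|\mu\|_W\le N^c\|\mu\|_{\cos}$.

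*Proof.* We use induction on the dimension $j=0,\dots,q$. Fix a cell $\tau$. For a cluster $J$ let $a_J=a_{\min J}$. For $0<s\le r$ set
$$\mu_{\tau,s}=\sum_{s\text{-clusters }J}(a_J)_\#(f_J1_\tau\lambda).$$
Let $s_1<\dots<s_p=r$ list the values of $\rho$ in $(0,r)$, followed by $r$. Then $p\le N^2$. All maps $a_i$ in an $s_1$-cluster coincide, so $\mu_{\tau,s_1}=\mu_\tau$.

Each $s_l$-cluster $J$ lies in an $s_{l+1}$-cluster $J'$. The edges of $J'$ have length at most $s_l$, so $|a_J-a_{J'}|\le Ns_l$ on $\tau$. By (2.1) and Lemma 3.5,
$$\|\mu_{\tau,s_l}-\mu_{\tau,s_{l+1}}\|_W\le N\sum_{s_l\text{-clusters }J}s_l\int_\tau|f_J|\le N^c\|\mu\|_{\cos}.$$
Summing over $l$ gives $\|\mu_\tau-\mu_{\tau,r}\|_W\le N^c\|\mu\|_{\cos}$.

If $j=0$, there is a single $r$-cluster, and its mass is zero. Then $\mu_{\tau,r}=0$, which proves the base case.

If $j\ge1$, let $\pi$ be the orthogonal projection onto a hyperplane that is within $jr$ of every point of $\tau$. Define
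$$\mu'_\tau=\sum_{r\text{-clusters }J}(a_J\circ\pi)_\#(f_J1_\tau\lambda).$$
By (2.1) and Lemma 3.5 with $s=r$,
$$\|\mu_{\tau,r}-\mu'_\tau\|_W\le j\Lambda\sum_Jr\int_\tau|f_J|\le N^c\|\mu\|_{\cos}.$$

Put $\mu'=\mu_{\rm low}+\sum_\tau\mu'_\tau$, which has mass zero. Summing over cells gives $\|\mu-\mu'\|_W\le N^c\|\mu\|_{\cos}$. Consequently
$$\|\mu'\|_{\cos}\le\|\mu\|_{\cos}+\|\mu-\mu'\|_W\le N^c\|\mu\|_{\cos}.$$
Each map $a_J\circ\pi$ has rank $j-1$. By Lemma 3.1, $\mu'$ is polyhedral of dimension $j-1$ and size $N^c$. The induction hypothesis gives $\|\mu'\|_W\le N^c\|\mu'\|_{\cos}$, and the triangle inequality finishes the step. ∎

**Remarks.** For finitely supported measures, a linear comparison between $W_1$ and its max-sliced version is due to Doss et al. (2023). Pushing mass onto sets of decreasing dimension is in the spirit of the deformation theorem of Federer and Fleming (1960). The integral $\int|\zeta||h(\zeta)|\,d\zeta$ is the Fourier moment of Barron (1993). Lemma 3.5 links these ideas by charging every move to $\|\mu\|_{\cos}$, whatever the shape of the cell.

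### 3.3 Restricted approximability of one-neuron discriminators

Combining the two bounds gives the main result.

**Theorem 3.7 (Linear restricted approximability).** For every $q$ there is a constant $c_q$ with the following property. If $\nu$ is uniform on $[0,1]^q$ and $G,G':\mathbb R^q\to\mathbb R^d$ have complexity at most $M\ge2$, then
$$\|P_G-P_{G'}\|_{\rm relu}\le W_1(P_G,P_{G'})\le M^{c_q}\,\|P_G-P_{G'}\|_{\rm relu}.$$
Under Assumption 2.1, Definition 2.2 therefore holds with $\gamma_L(t)=M^{-c_q}t$ and $\gamma_U(t)=t$.

*Proof.* The measure $P_G-P_{G'}$ has the form (3.2) with $g=1$. By Lemma 3.1 it is polyhedral of dimension $q$ and size $M^c$. Apply Theorem 3.6 and then Lemma 3.4. ∎

The exponent $c_q$ produced by the induction grows quickly with $q$. At the price of logarithmic factors, a second argument gives an explicit exponent and also covers Gaussian noise. It uses the dyadic telescoping of $W_1$ that goes back to Dudley (1969).

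**Theorem 3.8 (Explicit constants and Gaussian noise).** Let $\nu$ be uniform on $[0,1]^q$ or standard Gaussian. Let $G,G'$ have complexity at most $M\ge2$ and satisfy $|G(z)|,|G'(z)|\le B(1+|z|)$. For every $\epsilon\in(0,1/3]$,
$$W_1(P_G,P_{G'})\le(qM)^{Cq^2}\log^{Cq}(1/\epsilon)\,\big(\|P_G-P_{G'}\|_{\rm relu}+B\epsilon\big).$$

*Proof.* By scaling, assume $B=1$. Put $\ell=\log(1/\epsilon)$, $R=4\sqrt{q\ell}$ and $\delta=\|P_G-P_{G'}\|_{\rm relu}$. There are a cube $\Omega\subset[-R,R]^q$ and a polynomial $g$ of degree $D\le100q^2\ell$ such that
$$\int(1+|z|)\,d|\nu-g1_\Omega\lambda|\le\epsilon.\tag{3.5}$$
This is trivial for uniform noise, and the Gaussian case is checked in the Appendix.

Let $\mu$ be as in (3.2). By (2.1), $\|P_G-P_{G'}-\mu\|_W\le2\epsilon$. Lemma 3.4 then gives
$$\|\mu\|_{\cos}\le(qM)^{Cq}\,\ell\,(\delta+2\epsilon).$$
The measure $\mu$ has total variation at most 3 and is supported in the ball of radius $R'=1+R\sqrt q$.

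We next reduce the ambient dimension to $k=2q+1$. The support of $\mu$ lies in $2M$ affine subspaces of dimension at most $q$. Differences of its points thus lie in $4M^2$ linear subspaces of dimension at most $k$. Lemma 3.2 gives a contraction $\Pi:\mathbb R^d\to\mathbb R^k$ that is injective on the support, with $(qM)^C$-Lipschitz inverse. Let $\mu_0=\Pi_\#\mu$. A real Lipschitz function on a subset extends to $\mathbb R^k$ with the same constant, so
$$\|\mu\|_W\le(qM)^C\|\mu_0\|_W,\qquad\|\mu_0\|_{\cos}\le\|\mu\|_{\cos}.$$

Let $U_r$ be the uniform distribution on $[0,r]^k$, and let $f_r$ be the density of $\mu_0*U_r$. Each term of this convolution is the image of a polynomial density on $S\times[0,r]^k$ under the surjection $(z,y)\mapsto\Pi A(z)+y$. By Lemma 3.1, $f_r$ is a polynomial of degree at most $D+q$ on each cell of a family of at most $3^kH_0$ hyperplanes.

Since $|\hat U_r(\xi)|\le2\sqrt k/(r|\xi|)$, we have $\|\hat f_r\|_\infty\le2\sqrt k\,\|\mu\|_{\cos}/r$. Lemma 3.3(ii) now yields
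$$r\|f_r\|_{L^1}\le(qM)^{Cq^2}\ell^{Cq}\|\mu\|_{\cos}\qquad\text{for all }r>0.\tag{3.6}$$

Let $r$ run through $\epsilon,2\epsilon,4\epsilon,\dots$ up to the first value $r^*\ge R'$. There are at most $Cq\ell$ such scales. We have
$$\|\mu_0-\mu_0*U_\epsilon\|_W\le3\sqrt k\,\epsilon,$$
$$\|\mu_0*U_r-\mu_0*U_{2r}\|_W\le\sqrt k\,r\|f_r\|_{L^1},$$
$$\|\mu_0*U_{r^*}\|_W\le2\sqrt k\,r^*\|f_{r^*}\|_{L^1}.$$
The first two bounds follow from (2.1), since $U_{2r}$ is the convolution of $U_r$ with the uniform distribution on $\{0,r\}^k$. The third holds because $f_{r^*}$ has integral zero and is supported in the ball of radius $2\sqrt k\,r^*$. Adding these bounds and using (3.6) proves the theorem. ∎

The two theorems yield the following guarantee for the estimator, which allows the model to be misspecified (proof in the Appendix).

**Corollary 3.9 (Convergence of the GAN estimator).** Suppose Assumption 2.1 holds, $P$ has a finite first moment, and $\alpha=\inf_{G\in\mathcal G}W_1(P_G,P)$.

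(i) For uniform noise,
$$W_1(P_{\hat G},P)\le\alpha+M^{c_q}\big(2\alpha+2d_{\mathcal F}(P_n,P)+\epsilon_{\rm opt}\big).$$

(ii) Suppose $n\ge3$ and $|G(z)|\le B(1+|z|)$ for all $G\in\mathcal G$. For either noise, the same bound holds with $M^{c_q}$ replaced by $(qM)^{Cq^2}\log^{Cq}n$ and $\epsilon_{\rm opt}$ replaced by $\epsilon_{\rm opt}+B/n$.

(iii) If $\mathcal F$ is the class of single neurons, then $\mathbb E\,d_{\mathcal F}(P_n,P)\le10\,n^{-1/2}\,\mathbb E\max_i|X_i|$.

**Remark.** Suppose $P$ is generated by a member of $\mathcal G$ and $\epsilon_{\rm opt}=O(n^{-1/2})$. The one-neuron GAN then has expected error $O(n^{-1/2})$ for uniform noise, and $O(n^{-1/2}\log^{Cq}n)$ for Gaussian noise under (ii). The first rate is minimax optimal as soon as the hidden layers have two units (see the Appendix).

The max-sliced GAN of Deshpande et al. (2019), taken with $W_1$, also attains $O(n^{-1/2})$ for uniform noise. For data in a ball of radius $R$, its sampling error is at most $2R$ times the largest discrepancy of $P_n-P$ on a half-space, which has expectation $O(\sqrt{d/n})$.

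### 3.4 Examples

Three examples, all with uniform noise, show which features of Theorem 3.7 are necessary.

**The constant is exponential in the depth.** Let $q=d=1$ and $k=2^{L-1}$, and set
$$h(z)=\tfrac12\,\mathrm{dist}(z,k^{-1}\mathbb Z)-\tfrac1{8k}.$$
On $[0,1]$, a network of depth $L$ and width 3 computes $G(z)=z+h(z)$ by iterating the tent map, as in Telgarsky (2016). Let $G'(z)=z$. Both maps are increasing, so $W_1(P_G,P_{G'})=\int_0^1|h|=1/(16k)$.

The function $h$ has mean zero on each period, and $|h|\le1/(8k)$. A period therefore contributes to the advantage of a neuron only if it is within $1/(8k)$ of the kink. At most two periods qualify, and each contributes at most $1/(16k^2)$. The ratio of the two distances is at least $2^{L-2}$.

**The constant is exponential in the latent dimension.** We use the inner product function, a classical hard case for threshold units (Hajnal et al., 1993). Let $q=2k$, let $(x,y)$ be uniform on $\{0,1\}^k\times\{0,1\}^k$, and let $P^\pm$ be the law of $(x,y,\pm(-1)^{x\cdot y})$. The supports are disjoint subsets of $\mathbb Z^{q+1}$, so $W_1(P^+,P^-)\ge1$.

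The matrix $((-1)^{x\cdot y})_{x,y}$ has operator norm $2^{k/2}$. For $\mu=P^+-P^-$ and $\xi=(\xi',\xi_{q+1})$, this gives
$$|\hat\mu(\xi)|=2|\sin\xi_{q+1}|\,\big|\mathbb E(-1)^{x\cdot y}e^{i\xi'\cdot(x,y)}\big|\le2^{1-q/4}\min(1,|\xi|).$$
By (3.3) and Plancherel's identity, $\|F_w\|_{L^2}\le2^{1-q/4}$. The support of $F_w$ has length at most $\sqrt{q+4}$, so $\|\mu\|_{\rm relu}\le2^{1-q/4}(q+4)^{1/4}$.

Both $P^+$ and $P^-$ are $W_1$-limits of outputs of networks with three hidden layers of width at most $2q$. The first layer forms the bits with steep ramps. The second computes $(x_i+y_i-1)_+$, and the third applies a zigzag function to their sum. The constant for this architecture is thus at least $2^{q/4-1}(q+4)^{-1/4}$.

**The linear bound fails for smooth generators.** For $0\le t\le1/2$ let
$$G_t(z)=\big(1+t(2z_2-1)\big)(\cos2\pi z_1,\ \sin2\pi z_1).$$
Testing against the distance to the unit circle gives $W_1(P_{G_t},P_{G_0})\ge t/2$.

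By rotation invariance it suffices to consider neurons with $w=(1,0)$. Given $z_1$, the perturbation has mean zero and size at most $t$. It changes the conditional mean of the neuron by at most $t$, and only when $|\cos2\pi z_1-b|\le t$. This event has probability at most $\pi^{-1}\arccos(1-2t)\le\sqrt t$. Hence $\|P_{G_t}-P_{G_0}\|_{\rm relu}\le t^{3/2}$, and no linear comparison holds for this analytic family.

## 4 Conclusions and Discussions

On the distributions generated by a fixed ReLU architecture, one neuron measures the Wasserstein distance up to a constant for uniform noise, and up to logarithms for Gaussian noise. The discriminator need not grow with the sample size or the target accuracy, and need not be designed for the generator.

### 4.1 Comparison to related works

The neural-network results of Bai et al. (2019) and the parametric results of Liang (2021) use discriminators that invert the generator. Theorems 3.7 and 3.8 need no invertibility, injectivity or conditioning. They do not subsume those results, whose special structure gives constants polynomial in the dimension and, in the invertible case, control of stronger divergences.

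For piecewise affine generators, we replace the exponents of order $1/d$ in Zhang et al. (2018) and Bobkov and Götze (2024) by one. We also extend the linear comparison of Doss et al. (2023) from atoms to polyhedral measures of every dimension.

Nonparametric analyses treat larger generator classes. They use a full smoothness class of discriminators, or networks that grow with $n$ (Schreuder et al., 2021; Stéphanovitch et al., 2024; Jiao et al., 2026). For bounded weights, the rate $\sqrt{\log n/n}$ can also be reached by minimum distance selection in the style of Yatracos (1985). That method solves an optimal transport problem for every pair of generators in a fine net. Corollary 3.9 shows that the ordinary GAN objective with one neuron already attains the parametric rate.

Our results are compatible with the known negative ones. The collapsed generators of Arora et al. (2017) must grow as the discriminator's advantage shrinks. Under cryptographic assumptions, Chen et al. (2022) construct ReLU generators of growing latent dimension that fool all polynomial-size discriminators. This indicates that larger discriminators would not make the constant polynomial in all parameters.

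### 4.2 Future works

We do not know whether the logarithms in Theorem 3.8 are needed for Gaussian noise, or whether $c_q$ in Theorem 3.7 can be taken polynomial in $q$. The best exponent for smooth generators is also open; the last example shows that it is at most $2/3$. Finally, Corollary 3.9 concerns approximate global minimizers and does not say when gradient methods find them.

## Broader Impact

This work is theoretical. It identifies a setting in which a small adversarial loss rules out missing modes of substantial mass and separation. The worst-case constants are very large for practical architectures, so the bounds should not be used as numerical certificates for deployed models.

## References

- M. Arjovsky, S. Chintala, L. Bottou. Wasserstein generative adversarial networks. *ICML*, 2017.
- S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). *ICML*, 2017.
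- Y. Bai, T. Ma, A. Risteski. Approximability of discriminators implies diversity in GANs. *ICLR*, 2019.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.
- S. Bobkov, F. Götze. Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. Preprint, 2024.
- N. Bonnotte. *Unidimensional and evolution methods for optimal transportation*. PhD thesis, 2013.
- C. de Boor, K. Höllig. Recurrence relations for multivariate B-splines. *Proc. Amer. Math. Soc.* 85, 1982.
- A. Bora, A. Jalal, E. Price, A. Dimakis. Compressed sensing using generative models. *ICML*, 2017.
- G. Carlier, A. Figalli, Q. Mérigot, Y. Wang. Sharp comparisons between sliced and standard 1-Wasserstein distances. Preprint, 2025.
- S. Chen, J. Li, Y. Li, R. Meka. Minimax optimality (probably) doesn't imply distribution learning for GANs. *ICLR*, 2022.
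- I. Deshpande et al. Max-sliced Wasserstein distance and its use for GANs. *CVPR*, 2019.
- N. Doss, Y. Wu, P. Yang, H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51, 2023.
- R. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40, 1969.
- H. Federer, W. Fleming. Normal and integral currents. *Ann. of Math.* 72, 1960.
- I. Goodfellow et al. Generative adversarial nets. *NeurIPS*, 2014.
- A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, G. Turán. Threshold circuits of bounded depth. *J. Comput. System Sci.* 46, 1993.
- Y. Jiao, P. Wu, J. Z. Yang, P. Zhang. Error analysis of deep learning. arXiv:2611.23321, 2026.
- F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- T. Liang. How well generative adversarial networks learn distributions. *JMLR* 22, 2021.
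- N. Schreuder, V.-E. Brunel, A. Dalalyan. Statistical guarantees for generative models without domination. *ALT*, 2021.
- A. Stéphanovitch, E. Aamari, C. Levrard. Wasserstein generative adversarial networks are minimax optimal distribution estimators. *Ann. Statist.* 52, 2024.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- D. Wilhelmsen. A Markov inequality in several dimensions. *J. Approx. Theory* 11, 1974.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13, 1985.
- P. Zhang, Q. Liu, D. Zhou, T. Xu, X. He. On the discrimination-generalization tradeoff in GANs. *ICLR*, 2018.

## 5 Appendix

### 5.1 Proof of Lemma 3.1

For each face $E$ of $S$ with $\dim A(E)<k$, choose a hyperplane containing $A(E)$. Let $\tau$ be a cell of this family.

If a face $E$ has $\dim A(E)=k$, the boundary of $A(E)$ is a union of images of faces of the first kind. So $\tau$ either lies in the interior of $A(E)$ or is disjoint from $A(E)$. Let $\mathcal E$ be the set of faces for which the former holds.

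The map $A$ sends the relative interior of each $E\in\mathcal E$ onto the interior of $A(E)$. For $u\in\tau$, the nonempty faces of the fiber $S_u=S\cap A^{-1}(u)$ are therefore exactly the sets $E\cap A^{-1}(u)$ with $E\in\mathcal E$, and these have dimension $\dim E-k$. Thus the face lattice of $S_u$ does not depend on $u\in\tau$. Its vertices correspond to faces with $\dim E=k$, on which $A$ is injective, so they are affine functions of $u$.

Subdivide $S_u$ barycentrically, using the average of the vertices of each face. This gives $(p-k)$-dimensional simplices whose vertices are affine in $u$. The volume of each is the absolute value of a polynomial in $u$ of degree at most $p-k$. That polynomial never vanishes on the connected set $\tau$, so its sign is constant. The mean of $g$ over a simplex is a polynomial of degree at most $D$ in the vertices.

The density of the image measure is a constant multiple of $\int_{S_u}g$. It is therefore a polynomial of degree at most $D+p-k$ on $\tau$. ∎

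### 5.2 Proof of Lemma 3.2

After projecting orthogonally onto the span of the $V_i$, we may assume $d\le kN$. Let $\Gamma$ be a $k\times d$ standard Gaussian matrix. By Markov's inequality for the squared Frobenius norm, $\|\Gamma\|\le2k\sqrt N$ with probability at least $3/4$.

In an orthonormal basis of $V_i$, the restriction of $\Gamma$ is a Gaussian matrix with $k$ rows and at most $k$ columns. Its least singular value is at least $k^{-1/2}$ times the smallest distance from a column to the span of the others. Each such distance stochastically dominates $|\mathcal N(0,1)|$. Hence the least singular value is below $t$ with probability at most $k^{3/2}t$.

Take $t=1/(2Nk^{3/2})$. With positive probability, the norm bound holds and all $N$ least singular values are at least $t$. For such an outcome, $\Pi=\Gamma/(2k\sqrt N)$ has the required properties. ∎

### 5.3 Details of the proof of Theorem 3.8

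We verify (3.5) for Gaussian noise $Z$, with $\Omega=[-R,R]^q$ and $R=4\sqrt{q\ell}$. Note that $\ell\ge1$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[(1+|Z|)1\{Z\notin\Omega\}\big]\le(1+\sqrt q)\sqrt{2q}\,e^{-R^2/4}\le3q\,e^{-4q\ell}\le\epsilon/2.$$

Let $p=\lceil3qR^2\rceil$ and
$$g(z)=(2\pi)^{-q/2}\sum_{i<p}\frac{(-|z|^2/2)^i}{i!}.$$
Its degree is less than $2p\le100q^2\ell$. On $\Omega$ we have $|z|^2/2\le qR^2/2$, so $g$ differs from the Gaussian density by at most $(eqR^2/(2p))^p\le2^{-p}$. The contribution of $\Omega$ to (3.5) is at most
$$2^{-p}(2R)^q(1+R\sqrt q)\le e^{-qR^2}\le\epsilon/2.\qquad∎$$

### 5.4 Proof of Corollary 3.9

For any $G\in\mathcal G$, the definition of $\hat G$ gives
$$\|P_{\hat G}-P_G\|_{\rm relu}\le2d_{\mathcal F}(P_G,P_n)+\epsilon_{\rm opt}\le2W_1(P_G,P)+2d_{\mathcal F}(P_n,P)+\epsilon_{\rm opt}.$$
Apply Theorem 3.7, add $W_1(P_G,P)$, and take the infimum over $G$. This proves (i). Using Theorem 3.8 with $\epsilon=1/n$ instead proves (ii).

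For (iii), let $f_{w,b}(x)=(w\cdot x-b)_+-(-b)_+$, and let $\sigma_i$ be independent random signs. Symmetrization gives
$$\mathbb E\,d_{\mathcal F}(P_n,P)\le\frac2n\,\mathbb E\sup_{w,b}\Big|\sum_i\sigma_if_{w,b}(X_i)\Big|.$$
Condition on the sample and put $R=\max_i|X_i|$. Clipping $b$ to $[-R,R]$ does not change any value $f_{w,b}(X_i)$, so we may assume $|b|\le R$.

We use the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12): composing with a 1-Lipschitz function that vanishes at zero at most doubles the expected supremum of the absolute Rademacher sum. The conditional expectation of the supremum is then at most
$$2\,\mathbb E_\sigma\sup_{|w|=1,\,|b|\le R}\Big|\sum_i\sigma_i(w\cdot X_i-b)\Big|+R\sqrt n\le5R\sqrt n.\qquad∎$$

### 5.5 Optimality of the rate

For $0\le t\le1/2$, let $G_t(z)$ have first coordinate $(1+t)z_1-2t(z_1-\frac12)_+$ and all other coordinates zero. On $[0,1]^q$, a network with two units per hidden layer computes this map.

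Every $P_{G_t}$ is supported on the same unit segment, with density taking the values $1/(1\pm t)$. Hence $\mathrm{KL}(P_{G_t}\|P_{G_0})\le\chi^2(P_{G_t}\|P_{G_0})\le4t^2$. Comparing means gives $W_1(P_{G_t},P_{G_0})\ge t/4$.

Take $t=1/(4\sqrt n)$. By Pinsker's inequality, the two laws of the sample are within $1/2$ in total variation. Le Cam's two-point bound shows that every estimator has expected Wasserstein error at least $t/16=1/(64\sqrt n)$ under one of them. ∎
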